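# Nearly Tight Approximation Thresholds for Jointly Optimizing Caching and Rank-Preserving Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the Joint Caching and Recommendations Problem (JCRP) of Chatzieleftheriou, Karaliopoulos, and Koutsopoulos, a provider fills a cache and shows each user $R$ highly ranked items in that user's order of preference. A non-increasing profile $f$ describes the attention that each list position receives. The problem is known to be NP-complete, and general submodular methods approximate it within $1-1/e$. We locate its approximation threshold for every fixed rational profile. We give a deterministic $(\gamma(f)-\varepsilon)$-approximation for arbitrary item sizes and prove that ratio $\beta(f)+\varepsilon$ is NP-hard, for explicit constants with $0\le\beta(f)-\gamma(f)\le 1/32$. The two constants coincide when the profile is flat, and when the first position gets at least twice the attention of the second. For linearly decreasing profiles, both equal $1-(4+o(1))/(3\sqrt{6\pi R})$, whereas $1-O(1/R)$ is achievable if lists may be reordered. Finally, for unit-size items and a cache divided by provider quotas, the threshold is exactly $\gamma(f)$ for every profile, unless P = NP.

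**Index Terms**—content caching, recommender systems, approximation algorithms, hardness of approximation

## 1 Introduction

A cache at the network edge is useful to the extent that its users ask for the same content. A recommender system can create such agreement by showing cached items that are close to the top of each user's preferences.

Chatzieleftheriou, Karaliopoulos, and Koutsopoulos [1] formalized this idea as the JCRP. Their model protects users in two ways. Recommended items must come from a *window* of the user's most preferred items, and they must be displayed *in the user's order of preference*. The main theoretical result of [1] is that the JCRP is NP-complete, by reduction from Knapsack, and that its objective is neither monotone nor submodular in the joint variables. The accompanying heuristic has no approximation guarantee.

**Motivation.** Two later developments bear on this result. In related models, optimizing the recommendations first leaves a submodular function of the cache placement [2], [3]. For a single cache this route gives the ratio $1-1/e$ [4]. Separately, the threshold of concave coverage problems was shown to be the *Poisson concavity ratio* [5], [6], [7]. For unit-size items, this essentially settles the JCRP if all list positions are equally attractive, or if lists can be reordered at will.

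In the model of [1], however, position matters and reordering is forbidden. A user's contribution then depends on where the cached items lie in the window, and not only on their number. We show that this changes the answer.

**Our Contributions.** Let $f_1\ge\dots\ge f_R$ be the fixed rational shares of attention of the list positions. The constants $\gamma(f)\le\beta(f)$ are defined in Equation (4).

- We prove in Section 3 that approximating the JCRP within $\beta(f)+\varepsilon$ is NP-hard. This holds for unit-size items, any fixed positive recommendation weight, and any fixed distortion tolerance in $(0,1)$.
- We give a deterministic $(\gamma(f)-\varepsilon)$-approximation for arbitrary item sizes in Section 4. The constant $\gamma(f)$ exceeds $1-1/e$ whenever $f_2>0$.
- We show in Section 5 that $\beta(f)-\gamma(f)\le1/32$ for all $R$ and $f$, and that $\beta(f)=\gamma(f)$ if $f$ is flat or $f_1\ge2f_2$. We also determine the leading term of the loss for long, slowly decaying profiles. It follows that the Poisson concavity ratio is in general not attainable unless P = NP (Table 1).
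- We prove in Section 6 that, for unit-size items under provider quotas, $\gamma(f)$ is achievable and $\gamma(f)+\varepsilon$ is NP-hard for every $f$.

Under a single capacity constraint, we do not determine the exact threshold for every profile. What remains is an interval of length at most $1/32$.

**TABLE 1. Examples (thresholds assume P ≠ NP)**

| Profile | Poisson concavity ratio | Threshold of the JCRP |
|---|---|---|
| Flat | $1-R^Re^{-R}/R!$ | The same |
| $(2/3,\,1/3)$ | $3/2-2/e\approx0.7642$ | $1-2/(3e)\approx0.7547$ |
| $f_j\propto R+1-j$ | At least $1-1/(R+1)$ | $1-(4+o(1))/(3\sqrt{6\pi R})$ |

## 2 System Model

We recall the model of [1] and write $[n]=\{1,\dots,n\}$. All input numbers are rational.

### 2.1 Cache, Content, and Users

There are a catalogue $\mathcal I$ of items with sizes $L_i>0$, a cache of capacity $C$, and a set $\mathcal U$ of users. A *placement* is a set $\mathcal P\subseteq\mathcal I$ of total size at most $C$.

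User $u$ has a preference distribution $p_u$ over $\mathcal I$. It induces a ranking of the items, with ties broken once and for all. We write $p_u[k]$ for the preference of the item of rank $k$.

### 2.2 Recommendations and Their Impact

Each user has a distortion tolerance $r_u\in[0,1)$. The window $\mathcal W_u$ consists of the $K_u$ top-ranked items, where $K_u$ is the largest $k\ge R$ with

$$\Delta_u(k):=1-\frac{p_u[k-R+1]+\dots+p_u[k]}{p_u[1]+\dots+p_u[R]}\le r_u .$$

The user is shown exactly $R$ items of $\mathcal W_u$, in order of rank [1, Section 2.4].

With probability $1-w_u$, the user draws a request from $p_u$. With probability $w_u$, the user follows the list and picks position $j$ with probability $f_j$ [1, Assumptions 2.1 and 2.2]. The *profile* $f$ satisfies $f_1\ge\dots\ge f_R\ge0$ and $\sum_jf_j=1$. We set $f_j=0$ for $j>R$ and define

$$\delta_j=f_j-f_{j+1}\ge0,\qquad \varphi(s)=f_1+\dots+f_s=\sum_{j=1}^R\delta_j\min\{j,s\}.$$

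## 3 The Joint Caching and Recommendations Problem

The JCRP asks for a placement $\mathcal P$ and lists $(i_{u1},\dots,i_{uR})$ that maximize the expected number of cache hits,

$$\sum_{i\in\mathcal P}o_i+\sum_{u\in\mathcal U}w_u\sum_{j=1}^Rf_j\,\mathbf 1\{i_{uj}\in\mathcal P\},\qquad o_i=\sum_u(1-w_u)p_u(i). \tag{1}$$

Dividing by $|\mathcal U|$ gives the cache hit ratio. In [1, Equation (6)], the sum defining $o_i$ is restricted to users with $i\in\mathcal W_u$. All our proofs apply to both conventions.

The *threshold* for a fixed profile $f$ is the supremum of the ratios guaranteed by deterministic polynomial-time algorithms.

### 3.1 Optimal Recommendations for a Given Placement

Let $d_u=K_u-R$, and let $\mathcal W_u^j$ be the set of the $d_u+j$ top-ranked items of user $u$.

**Proposition 3.1.** *For a placement $\mathcal P$, optimal lists can be found in polynomial time, and they achieve*

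$$H(\mathcal P)=\sum_{i\in\mathcal P}o_i+\sum_uw_u\sum_{j=1}^R\delta_j\min\{j,|\mathcal P\cap\mathcal W_u^j|\}. \tag{2}$$

*In particular, $H$ is monotone and submodular.*

*Proof.* By summation by parts, the inner sum in Equation (1) equals $\sum_j\delta_jn_j$, where $n_j$ counts the cached items in the first $j$ positions. The item in position $j$ is followed by $R-j$ others, so it lies in $\mathcal W_u^j$. Hence $n_j\le\min\{j,|\mathcal P\cap\mathcal W_u^j|\}$.

One list attains all these bounds. If the window has fewer than $d_u$ uncached items, recommend $R$ cached ones. Otherwise, delete the $d_u$ best-ranked uncached items of the window and recommend the rest. If position $j$ precedes some deleted item, the first $j$ positions are all cached. If it does not, these positions contain every cached item of $\mathcal W_u^j$. □

We call $\mathcal W_u^1$ the *head* of the window. For $2\le j\le R$, we call the item of rank $d_u+j$ *tail item $j$*. Suppose that $n$ head items are cached and that $b_j$ indicates whether tail item $j$ is cached. Then the coefficient of $w_u$ in Equation (2) is

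$$G(n,b)=\sum_{j=1}^R\delta_j\min\{j,\ n+b_2+\dots+b_j\}\in[0,1]. \tag{3}$$

We also use this formula for nonnegative real arguments.

### 3.2 Two Constants

A *scenario* is a pair $(s,z)$ with $s\in[R]$, $z\in[0,1]^s$, and $z_1=1$. It defines independent random variables

$$N\sim\mathrm{Poi}(\lambda)\ \text{ with }\ \lambda=z_1+\dots+z_s,\qquad B_j\sim\mathrm{Ber}(1-z_j)\quad(2\le j\le s),$$

and $B_j=0$ for $j>s$. On average, the head exactly makes up for the missing items in the first $s$ positions, so $G(\mathbb EN,\mathbb EB)=\varphi(s)$.

Let $\Gamma(s,z)=\mathbb E\,G(N,B)$. Let $z^m$ denote the vector with $m$ ones followed by zeros. We define

$$\gamma(f)=\min_{(s,z)}\frac{\Gamma(s,z)}{\varphi(s)},\qquad \beta(f)=\min_{1\le m\le s\le R}\frac{\Gamma(s,z^m)}{\varphi(s)}. \tag{4}$$

By Jensen's inequality, $\gamma(f)\le\beta(f)\le1$. Summation by parts gives the closed form

$$\Gamma(s,z^m)=\varphi(s)-\sum_{k=1}^mf_k\Pr[\mathrm{Poi}(m)<k]+\sum_{k\ge1}f_{s+k}\Pr[\mathrm{Poi}(m)\ge m+k]. \tag{5}$$

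We use three standard facts, always for functions of at most linear growth.

**(F1)** If $\psi$ is concave, so is $\mu\mapsto\mathbb E\psi(\mathrm{Poi}(\mu))$. Replacing independent Bernoulli summands by Poisson summands of the same means does not increase the expectation of $\psi$ of the sum [7, Lemma 2.2].

**(F2)** A sum of independent $\mathrm{Ber}(q_i)$ variables is within total variation distance $\sum q_i^2$ of $\mathrm{Poi}(\sum q_i)$ [8]. The distance between $\mathrm{Poi}(\mu)$ and $\mathrm{Poi}(\mu')$ is at most $|\mu-\mu'|$.

**(F3)** Let $u:\mathbb Z\to\mathbb R$ have second differences at most $p$. Let $Y$ be integer-valued, and let $m$ have the same mean and be supported on two consecutive integers. Then

$$\mathbb Eu(Y)\le\mathbb Eu(m)+\tfrac p2(\operatorname{Var}Y-\operatorname{Var}m).$$

Indeed, $py^2/2-u(y)$ is convex on $\mathbb Z$, so it lies above the line through its values at those two integers.

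### 3.3 Problem Complexity and Approximability

We reduce from the following form of Label Cover [7, Proposition 3.2]. An instance consists of a regular $h$-uniform hypergraph $(V,\mathcal E)$, a label set $\Sigma$, and maps $\mathrm{pr}_{e,v}:\Sigma\to[Q]$ for $v\in e\in\mathcal E$. For all $h\ge2$ and $\zeta>0$, there is a constant $Q$ for which it is NP-hard to distinguish two cases:

- **Yes:** under some labeling of $V$, the $h$ projected labels are equal in every edge.
- **No:** under every labeling, they are pairwise distinct in all but at most a $\zeta$ fraction of the edges.

**Proposition 3.2.** *Fix a profile $f$, rationals $w\in(0,1]$ and $r\in(0,1)$, and $\varepsilon>0$. It is NP-hard to approximate the JCRP within $\beta(f)+\varepsilon$, even if all items have unit size and all users have $w_u=w$ and $r_u=r$.*

*Proof.* Let $\eta\in(0,1)$ be a small constant.

*Realizing prescribed windows.* A *template* is an ordered window whose entries are items or *blanks*. Blanks never count as cached. For a family of templates, let $\mathrm{val}(\mathcal P)$ be the average of $G$ over the family. Suppose that the templates have bounded length and that $C$ is polynomially bounded. We build a JCRP instance in which every placement satisfies

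$$0\le \frac{H(\mathcal P)}{w|\mathcal U|}-\mathrm{val}(\mathcal P)\le\eta. \tag{6}$$

Create $T$ users per template. Replace each blank by a new item private to that user, and add $T$ filler items. For a template of length $K=R+d$, choose a rational $q\in(0,1)$ with $q^d\ge1-r>q^{d+1}$. Rank the entries of the template first, and set $p_u[k]\propto q^{\min\{k,K+1\}}$.

Then $\Delta_u$ is non-decreasing, and $\Delta_u(k)=1-q^{k-R}$ for $R\le k\le K+1$. So the window is the prescribed one. Every preference is $O(1/T)$, and cached private items affect the lists of at most $C$ users. The difference in Equation (6) is therefore $O(C/T)$, and a polynomially large $T$ suffices.

These preferences also arise in the feature model of [1]. It suffices to use one thematic category per item and to take $p_u$ as the feature vector of user $u$.

*Construction.* Let $(m,s)$ attain $\beta(f)$. Take a Label Cover instance with $h\ge2R^2/\eta^2$ and $\zeta=\eta(\eta/2h)^2$. By taking disjoint copies, we may assume that $|V|\ge R/\eta$.

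The items are the pairs $(v,x)\in V\times\Sigma$ and further items $g_{m+1},\dots,g_s$. The capacity is $C=|V|+s-m$.

There is one template for each edge $e=(v_i)_{i\in\mathbb Z_h}$ and each $\sigma\in\mathbb Z_h^Q$. For $a\in[Q]$, let $T_a=\{\sigma_a+1,\dots,\sigma_a+m\}\subseteq\mathbb Z_h$. The head consists of one blank and the items

$$\{(v_i,x):\ i\in T_{\mathrm{pr}_{e,v_i}(x)}\}. \tag{7}$$

Tail item $j$ is $g_j$ if $m<j\le s$, and a blank otherwise. As usual for Label Cover with constant soundness, $|\Sigma|$ is a constant, so the templates have bounded length.

*Yes case.* Cache all the $g_j$, and cache each vertex paired with its label. Every head then has exactly $m$ cached items, so $\mathrm{val}=\varphi(s)$.

*No case.* Let $b_j=\mathbf 1\{m<j\le s\}$, $\psi(n)=G(n,b)$, and $\Psi(\mu)=\mathbb E\psi(\mathrm{Poi}(\mu))$. A template with $n$ cached head items has value at most $\psi(n)$. The function $\Psi$ is nonnegative, non-decreasing, concave, and 1-Lipschitz, and $\Psi(m)=\Gamma(s,z^m)$.

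Fix a placement. Let $A_v$ be the set of cached labels of $v$, and let $n_e=\sum_{v\in e}|A_v|$. By regularity, the average of $n_e$ is at most $(1+\eta)h$. So at most an $\eta$ fraction of the edges have $n_e>2h/\eta$.

Call an edge *colliding* if $n_e\le2h/\eta$ and two of its vertices have cached labels with equal projections. Label each $v$ uniformly from $A_v$, or arbitrarily if $A_v$ is empty. A colliding edge then gets two equal projections with probability at least $(\eta/2h)^2$. By the choice of $\zeta$, at most an $\eta$ fraction of the edges collide.

Consider any remaining edge. Each $a\in[Q]$ is the projection of $k_a\ge0$ cached labels, all belonging to one vertex. For uniform $\sigma$, the number of cached head items is thus $\sum_ak_aI_a$, with independent $I_a\sim\mathrm{Ber}(m/h)$.

By Jensen's inequality, replacing $k_aI_a$ by a sum of $k_a$ independent copies of $I_a$ does not decrease $\mathbb E\psi$. Using (F2), the average value on this edge is at most

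$$\mathbb E\psi(\mathrm{Bin}(n_e,m/h))\le\Psi(n_em/h)+n_e(m/h)^2\le\Psi(n_em/h)+\eta.$$

Averaging over all edges and using the concavity of $\Psi$ gives

$$\mathrm{val}\le\Psi((1+\eta)m)+3\eta\le\beta(f)\varphi(s)+(R+3)\eta.$$

Since $\varphi(s)\ge1/R$, the claim follows from Equation (6) for small enough $\eta$. □

## 4 An Algorithm for the Joint Caching and Recommendations Problem

### 4.1 Description of the Algorithm

The algorithm combines partial enumeration [4], [9] with linear programming and pipage rounding [10].

For $y\in[0,1]^{\mathcal I}$, define $\widehat H(y)$ from Equation (2) by replacing $\sum_{i\in\mathcal P}o_i$ with $\sum_io_iy_i$ and $|\mathcal P\cap\mathcal W_u^j|$ with $\sum_{i\in\mathcal W_u^j}y_i$. Maximizing $\widehat H$ under linear constraints is a linear program.

Let $F(y)$ be the expectation of $H$ when each item $i$ is cached independently with probability $y_i$. It can be computed exactly in polynomial time, by dynamic programming over sums of Bernoulli variables.

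> **Algorithm 1.** Let $k=\lceil1/\varepsilon\rceil$. Run the following steps for every placement $S$ with $|S|\le k$, and return the best result.
>
> *Step 1.* Maximize $\widehat H(y)$ subject to $y\in[0,1]^{\mathcal I}$, $\sum_iL_iy_i\le C$, $y_i=1$ for $i\in S$, and $y_i=0$ for all $i\notin S$ with $H(S\cup\{i\})-H(S)>H(S)/k$.
>
> *Step 2.* While two coordinates $y_i,y_{i'}$ are fractional, consider the segment in the cube on which only they vary and $L_iy_i+L_{i'}y_{i'}$ is constant. Move to the endpoint with larger $F$.
>
> *Step 3.* Cache the items with $y_i=1$, and issue the lists of Proposition 3.1.

There are $O(|\mathcal I|^k)$ choices of $S$, and each takes polynomial time, even if $R$ and $f$ are part of the input.

### 4.2 Approximation Guarantee

The main step is to show that scenarios are the worst fractional points.

**Proposition 4.1.** *$F(y)\ge\gamma(f)\widehat H(y)$ for all $y\in[0,1]^{\mathcal I}$.*

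*Proof.* Write $\gamma=\gamma(f)$. The linear terms of $F$ and $\widehat H$ agree, so we consider one user. Let $\lambda$ be the sum of $y$ over the head, and let $x_j$ be its value on tail item $j$. Take independent $N\sim\mathrm{Poi}(\lambda)$ and $B_j\sim\mathrm{Ber}(x_j)$. By (F1), it suffices to prove that

$$\Phi(\lambda,x):=\mathbb EG(N,B)-\gamma\,G(\lambda,x)\ge0$$

for all $\lambda\ge0$ and $x\in[0,1]^{R-1}$. We reduce this to a scenario in three steps.

*The head.* Let $A_j=1+\sum_{i=2}^j(1-x_i)$, so that $G(\lambda,x)=\sum_j\delta_j\min\{j,j+\lambda-A_j\}$. As a function of $\lambda$, this is affine between consecutive points of $0\le A_1\le\dots\le A_R$ and constant beyond $A_R$. The function $\mathbb EG(N,B)$ is concave and non-decreasing in $\lambda$. Hence it suffices to check these points.

For $\lambda=0$, no truncation in Equation (3) is active, so $\Phi=(1-\gamma)G(0,x)\ge0$. Assume from now on that $\lambda=A_t$ for some $t$.

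*Integrality beyond $t$.* Put $c_j=A_j-A_t$ for $j\ge t$. The $j$th minimum in $G(\lambda,x)$ equals $j$ for $j\le t$ and $j-c_j$ for $j>t$. So $\Phi$ is affine in each of $x_{t+1},\dots,x_R$, and we may assume that these lie in $\{0,1\}$. The sequence $(c_j)$ then starts at $c_t=0$ and has increments in $\{0,1\}$.

*Ordering beyond $t$.* Let $D=N+B_2+\dots+B_t-t$. For $j\ge t$, the coefficient of $\delta_j$ in $\Phi$ is

$$(1-\gamma)j+\psi(c_j),\qquad \psi(c)=\gamma c-\mathbb E(c-D)^+.$$

The function $\psi$ is concave. Let $c^*$ maximize it on $\{0,\dots,R\}$. If $c_R<c^*$, put $s=R$. Otherwise, pick $j^*$ with $c_{j^*}=c^*$ and put $s=j^*-c^*\ge t$.

Let $c_j'=(j-s)^+$. For every $j\ge t$, either $c'_j\le c_j\le c^*$ or $c^*\le c_j\le c_j'$. Hence $\psi(c_j')\le\psi(c_j)$. So $\Phi$ does not increase if we set $x_j=1$ for $t<j\le s$ and $x_j=0$ for $j>s$.

The resulting point is the scenario $(s,z)$ with $z_j=1-x_j$ for $2\le j\le s$. There, $\Phi=\Gamma(s,z)-\gamma\varphi(s)\ge0$. □

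**Proposition 4.2.** *Algorithm 1 is a $(\gamma(f)-\varepsilon)$-approximation for the JCRP. For unit-size items, ratio $\gamma(f)$ is achievable in polynomial time.*

*Proof.* Let $\mathcal P^*$ be optimal. If $|\mathcal P^*|\le k$, it is one of the sets $S$, and the output for that set contains it.

Otherwise, order $\mathcal P^*$ greedily by marginal gain, and let $S$ consist of its first $k$ items. By submodularity, the gain of any other item of $\mathcal P^*$ over $S$ is at most each of the first $k$ gains, hence at most $H(S)/k$. So $\mathcal P^*$ is feasible in Step 1, and Proposition 4.1 gives $F(y)\ge\gamma(f)H(\mathcal P^*)$.

The function $F$ is multilinear with nonpositive mixed second derivatives. It is therefore convex on each segment in Step 2 and does not decrease during that step. Each move makes one more coordinate integral and preserves the total size.

At most one fractional item remains. By submodularity and the constraint in Step 1, dropping it costs at most $H(S)/k\le\varepsilon H(\mathcal P^*)$.

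For unit sizes, omit the enumeration and maximize $\widehat H$ subject to $\sum_iy_i=\min\{\lfloor C\rfloor,|\mathcal I|\}$. Step 2 then ends at an integral point. □

## 5 Properties and Performance Bounds of the Algorithm

Unless P = NP, the threshold lies in $[\gamma(f),\beta(f)]$. We now compare the two ends of this interval.

Fix a scenario $(s,z)$. Let $X_j=N+B_2+\dots+B_j$. For $j\le s$, let $Y_j=1+\sum_{i=2}^j(1-B_i)$. The variable $D=N-Y_s=X_s-s$ has mean zero. The loss of the scenario splits into *levels*:

$$\mathcal L(s,z):=\varphi(s)-\Gamma(s,z)=\sum_{j=1}^R\delta_j\ell_j,\qquad 
\ell_j=\begin{cases}\mathbb E(Y_j-N)^+,& j\le s,\\ \mathbb E(D-(j-s))^+,& j\ge s.\end{cases} \tag{8}$$

Since $Y_j\le Y_s$ for $j\le s$, every level satisfies

$$\ell_j\le\mathbb E\big(D-(j-s)^+\big)^+. \tag{9}$$

Let $\pi_n=n^ne^{-n}/n!$, which decreases in $n$, and let $\kappa_n=\mathbb E(\mathrm{Poi}(n)-n)^+=n\pi_n$. We also have

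$$\ell_j\le\mathbb E(\mathrm{Poi}(s)-j)^+\ \text{ for } j\ge s,\qquad \ell_j\le\kappa_{\min\{j,s\}}\ \text{ for all }j. \tag{10}$$

The first bound is (F1) applied to $X_s$, and it implies the second for $j\ge s$. For $j<s$, deleting $z_{j+1},\dots,z_s$ makes $N$ stochastically smaller and reduces the claim to the case $j=s$.

### 5.1 Bounds for All Profiles

**Proposition 5.1.** *$\gamma(f)\ge1-\frac1e+\left(\frac1e-\frac2{e^2}\right)\frac{f_2}{f_1}$.*

*Proof.* We have $\ell_1\le1/e$. For $j\ge2$, Equation (10) gives $\ell_j\le(2/e^2)\min\{j,s\}$. For $s=1$ this uses $\mathbb E(\mathrm{Poi}(1)-2)^+=3/e-1<2/e^2$. Hence

$$\mathcal L(s,z)\le(2/e^2)\varphi(s)+(1/e-2/e^2)\delta_1.$$

Divide by $\varphi(s)\ge f_1$. □

**Proposition 5.2.** *$\beta(f)-\gamma(f)\le1/32$ for every $R$ and every profile $f$.*

*Proof.* Consider a scenario with $s\ge2$, as the only scenario with $s=1$ is $(1,z^1)$. Write $\lambda=k+q$ with $k=\lfloor\lambda\rfloor\ge1$, and let $m=k+\mathrm{Ber}(q)$. Then $m\le s$. Let $\bar\ell_j$ be the expectation over $m$ of the level-$j$ loss of $(s,z^m)$. We prove that

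$$\ell_j-\bar\ell_j\le n/32,\qquad n=\min\{j,s\}. \tag{11}$$

Summing with weights $\delta_j$ then gives $\mathcal L(s,z)\le(1-\beta(f)+1/32)\varphi(s)$, as required.

For $j\le k$, fact (F1) gives $\ell_j\le\mathbb E(j-\mathrm{Poi}(\lambda))^+\le\bar\ell_j$.

Now let $j>k$, so that $n\ge\max\{2,\lambda\}$. Put $c=(j-s)^+$ and $u(\mu,y)=\mathbb E(\mathrm{Poi}(\mu)-y-c)^+$. Then $\bar\ell_j=\mathbb Eu(m,m)$. Moreover, $\ell_j\le\mathbb Eu(\lambda,Y)$ for a variable $Y$ of mean $\lambda$ such that $Y-1$ is a sum of $n-1$ independent Bernoulli variables. For $j\ge s$, take $Y=Y_s$. For $j<s$, raise the Bernoulli parameters in $Y_j$ until its mean is $\lambda$. By Cauchy–Schwarz,

$$\operatorname{Var}Y\le(\lambda-1)\Big(1-\frac{\lambda-1}{n-1}\Big)\le\frac{n-1}4. \tag{12}$$

*Replacing $Y$ by $m$.* Let $P_\mu$ be the probability mass function of $\mathrm{Poi}(\mu)$. The second differences of $u(\lambda,\cdot)$ are values of $P_\lambda$, whose maximum is $P_\lambda(k)$. By (F3),

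$$\mathbb Eu(\lambda,Y)-\mathbb Eu(\lambda,m)\le\tfrac12P_\lambda(k)\big(\operatorname{Var}Y-q(1-q)\big).$$

*Replacing $\lambda$ by $m$.* For $t\in[0,1]$ and $\mu=k+t$, let $\chi(t)=(1-t)u(\mu,k)+t\,u(\mu,k+1)$. Since $\partial_\mu u(\mu,y)=\Pr[\mathrm{Poi}(\mu)\ge y+c]$, we get

$$-\chi''(t)=(2-t)P_\mu(k+c)-(1-t)P_\mu(k+c-1)\le P_\mu(k)\Big(1+\frac{t(1-t)}{\mu}\Big).$$

The inequality uses $P_\mu(k+c-1)\ge(k/\mu)P_\mu(k+c)$ and $P_\mu(k+c)\le P_\mu(k)$. Let $M_k$ be the maximum of the right side over $t$. Then

$$\mathbb Eu(\lambda,m)-\mathbb Eu(m,m)=\chi(q)-(1-q)\chi(0)-q\chi(1)\le\tfrac12M_k\,q(1-q).$$

As $\operatorname{Var}Y\ge q(1-q)$, the two estimates give

$$\ell_j-\bar\ell_j\le\tfrac12P_\lambda(k)\big(\operatorname{Var}Y-q(1-q)\big)+\tfrac12M_k\,q(1-q)\le\tfrac12M_k\operatorname{Var}Y. \tag{13}$$

Note that $M_k\le\pi_k(1+\frac1{4k})$. There are three cases.

(c1) $k\ge3$. Then $M_k\le\frac{13}{12}\pi_3<\frac14$, and Equation (12) gives Equation (11).

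(c2) $k=2$. Then $M_2\le\frac98\pi_2<\frac5{16}$, so it suffices to show that $\operatorname{Var}Y\le n/5$. For $n\le5$, we have $(n-1)/4\le n/5$. For $n\ge6$, Equation (12) gives $\operatorname{Var}Y\le2(n-3)/(n-1)\le n/5$.

(c3) $k=1$. Then $M_1=\max_te^{-1-t}(1+2t-t^2)<0.413$, with the maximum at $t=2-\sqrt3$. For $n=2$, Equation (13) gives the bound $0.413/8<2/32$. For $n\ge3$, we have $P_\lambda(1)\le1/e$ and

$$\operatorname{Var}Y-q(1-q)\le q^2\,\frac{n-2}{n-1}\le\frac{q^2n}6.$$

Therefore

$$\frac{\ell_j-\bar\ell_j}{n}\le\frac{q^2}{12e}+\frac{0.413\,q(1-q)}6\le0.0689\,q-0.0381\,q^2<\frac1{32}.\qquad\square$$

### 5.2 Profiles with an Exact Threshold

The flat profile is the baseline in the experiments of [1]. For it we recover the multi-coverage constant of [5], [7], now with arbitrary item sizes.

**Proposition 5.3.** *If $f_j=1/R$ for all $j\in[R]$, then $\gamma(f)=\beta(f)=1-R^Re^{-R}/R!$.*

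*Proof.* Only $\delta_R$ is nonzero. By Equation (10), $\mathcal L(s,z)/\varphi(s)\le\mathbb E(\mathrm{Poi}(s)-R)^+/s$. The numerator is convex in $s$ and vanishes at zero, so the quotient is at most $\kappa_R/R=\pi_R$. The scenario $(R,z^R)$ attains this value. □

The next class contains all Zipf profiles with exponent at least 1 and all geometric profiles with ratio at most $1/2$.

**Proposition 5.4.** *If $f_1\ge2f_2$, then $\gamma(f)=\beta(f)=1-\theta$, where*

$$\theta=\max_{s\in[R]}\ \frac{f_1/e-\sum_{k\ge1}f_{s+k}\Pr[\mathrm{Poi}(1)>k]}{\varphi(s)}.$$

*Proof.* By Equation (5), $\theta=\max_s\mathcal L(s,z^1)/\varphi(s)$. We must show that $\mathcal L(s,z)\le\theta\varphi(s)$ for every scenario with $s\ge2$. The scenario $(1,z^1)$ gives $\theta\ge\delta_1/(ef_1)\ge1/(2e)$.

Let $\tau_c=\mathbb E(\mathrm{Poi}(1)-1-c)^+$. Thus $\tau_0=1/e$, $\tau_1=3/e-1$, and $\tau_2=11/(2e)-2>0.023$. The level losses of $(s,z^1)$ are $\ell_j'=\tau_{(j-s)^+}$, and those of $(1,z^1)$ are $\tau_{j-1}$. We compare $(s,z)$ with a mixture of these two scenarios. Put

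$$a=z_3+\dots+z_s,\qquad\omega=\min\{1,5a\},\qquad n_j=\min\{j,s\},\qquad g_j=\tau_{j-1}-\ell_j'+\theta(n_j-1).$$

Then

$$\mathcal L(s,z)-\theta\varphi(s)=(1-\omega)\big[\mathcal L(s,z^1)-\theta\varphi(s)\big]+\omega\big[\mathcal L(1,z^1)-\theta\varphi(1)\big]+\sum_j\delta_j(\ell_j-\ell_j'-\omega g_j).$$

Both brackets are nonpositive. Also $g_1=0$, $\ell_1=e^{-\lambda}\le1/e$, and $\delta_1\ge f_2=\sum_{j\ge2}\delta_j$. It therefore suffices to prove that

$$\epsilon_j:=\ell_1-1/e+\ell_j-\ell_j'\le\omega g_j\qquad\text{for all } j\ge2. \tag{14}$$

The variable $D$ is distributed as $\mathrm{Poi}(1)-1$ plus an independent integer variable of mean zero and variance $\sum_{i\ge2}(2z_i-z_i^2)$. Equation (9) and (F3) with $p=1/e$ give

$$\ell_j-\ell_j'\le\frac1e\sum_{i\ge2}\Big(z_i-\frac{z_i^2}2\Big). \tag{15}$$

Since $\ell_1\le e^{-1-z_2}\le(1-z_2+z_2^2/2)/e$, we obtain $\epsilon_j\le a/e$ for all $j\ge2$. This proves Equation (14) for $s=2$, where $a=\omega=0$. Now let $s\ge3$.

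*Level 2.* Here $g_2\ge5/(2e)-1>-0.081$. Direct calculation gives

$$\ell_1+\ell_2=e^{-a}\,e^{-1-z_2}\,(2+2z_2+z_2^2+az_2)\le e^{-a}\Big(\frac2e+\frac a{e^2}\Big)\le\frac2e\,e^{-0.8a}.$$

Further, $e^{-0.8a}\le e^{-0.16\omega}\le1-0.14\omega$. Hence $\epsilon_2\le-0.1\omega\le\omega g_2$.

*Level 3.* Here $g_3\ge\tau_2>0.023$. Deleting $z_4,\dots,z_s$ can only increase $\ell_1$ and $\ell_3$. With $t=z_2+z_3$ and $\mu=1+t$, this yields

$$\ell_1+\ell_3\le e^{-\mu}\big(1+\mu^2+\mu^2z_2z_3/2\big). \tag{16}$$

Suppose first that $z_3\ge0.08$, so that $\omega\ge0.4$. Bound $z_2z_3$ by $(\mu-1)^2/4$. The resulting function of $\mu$ has derivative

$$e^{-\mu}(\mu-1)(2-\mu)(\mu^2-3\mu+4)/8,$$

so its maximum on $\mu\ge1$ is at $\mu=2$. Thus $\epsilon_3\le11/(2e^2)-2/e<0.009<\omega g_3$.

Suppose next that $z_3<0.08$. Then $\mu\le2.08$, so $e^{-\mu}/3\ge0.04\ge z_3/2$. The series of $e^t$ gives $2/e\ge e^{-\mu}(1+\mu^2+t^3/3)$. Also $e^{-\mu}\mu^2/2<0.271$. Equation (16) now yields

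$$\epsilon_3\le z_3(0.271\,t-t^3/2)\le0.08\,z_3\le0.016\,\omega\le\omega g_3.$$

*Levels $j\ge4$.* Either $n_j\ge4$, or $n_j=3$ and $\ell_j'\le\tau_1$. In both cases $g_j\ge1/(2e)$. If $a\le1/2$, then $\epsilon_j\le a/e\le\omega/(2e)$, as required.

If $a>1/2$, then $\omega=1$, and it suffices to show that $\ell_1+\ell_j\le(n_j+1)/(2e)$.

- If $n_j=3$, Equation (10) gives $\ell_j\le\mathbb E(\mathrm{Poi}(3)-4)^+<0.32<1/e$, which is enough.
- If $n_j\ge4$ and $\lambda\le2$, Equation (15) gives $\ell_1+\ell_j\le e^{-\lambda}+\lambda/e\le e^{-2}+2/e<5/(2e)$.
- If $n_j\ge4$ and $\lambda>2$, then $\ell_1+\ell_j\le e^{-2}+\kappa_{n_j}$. For $n_j=4$, this is less than $0.917<5/(2e)$. For $n_j\ge5$, use $\pi_5<1/(2e)$ and $e^{-2}<1/(2e)$. □

### 5.3 Long Recommendation Lists

When both constants are close to 1, it is more informative to compare the losses $1-\gamma(f)$ and $1-\beta(f)$. Define

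$$\Lambda(f)=\max_{1\le m\le s\le R}\frac{\kappa_m\,(f_m-f_{s+1})}{\varphi(s)}.$$

**Proposition 5.5.** *Consider a sequence of profiles along which $1-f_m/f_1=o(\Lambda(f))$ for every fixed $m$. Then both $1-\gamma(f)$ and $1-\beta(f)$ are $(1+o(1))\Lambda(f)$. In particular, for $f_j\propto R+1-j$ and $R\to\infty$, both are*

$$\frac{4+o(1)}{3\sqrt{6\pi R}}.$$

*Proof.* In the scenario $(s,z^m)$, all levels $m\le j\le s$ have loss $\kappa_m$. Hence $\Lambda\le1-\beta\le1-\gamma$.

For the other direction, take a scenario attaining $\gamma$, and let $v=\operatorname{Var}D=\sum_i(2z_i-z_i^2)\le s$. For all integers $m\ge1$ and $t\ge0$,

$$(f_m-f_{s+t+1})^+\le\frac{\Lambda\,\varphi(s+t)}{\kappa_m}\le\frac{\Lambda\,\varphi(s)}{\kappa_m}\Big(1+\frac ts\Big).$$

By Equation (9), $\sum_{j\ge m}\delta_j\ell_j\le\sum_{t\ge0}\Pr[D>t]\,(f_m-f_{s+t+1})^+$. Also $\sum_tt\Pr[D>t]\le v/2\le s/2$. Thus, for every $m\ge2$,

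$$1-\gamma\le\Lambda\,\frac{\mathbb ED^++1/2}{\kappa_m}+\frac{f_1-f_m}{\varphi(s)}\,\max_{j<m}\ell_j. \tag{17}$$

By Stirling's formula, $\kappa_m\le\sqrt{m/2\pi}$ and $\kappa_m\sim\sqrt{m/2\pi}$.

Suppose that $v$ were bounded along a subsequence. Both $\mathbb ED^+$ and every $\ell_j$ are at most $\sqrt v$. For a large fixed $m$, Equation (17) would then give $1-\gamma\le\Lambda/2+o(\Lambda)$, a contradiction. So $v\to\infty$.

A sum of independent Poisson and Bernoulli variables, with arbitrary signs and total variance $x$, has fourth central moment at most $3x^2+x$. Write $D$ as a sum of independent terms $\mathrm{Poi}(z_i)-\mathrm{Ber}(z_i)$. Their fourth moments add up to at most $4v$. Lyapunov's theorem and uniform integrability give $\mathbb ED^+\sim\sqrt{v/2\pi}$.

Choose $m=\lceil v-v^{3/4}\rceil\le s$. The first term of Equation (17) is then $(1+o(1))\Lambda$.

For $j<m$, let $a=\sum_{i>j}z_i$. Since $v\le j+2a$, we have $a\ge v^{3/4}/2$. The variable $W=Y_j-N+a$ has mean zero and variance at most $v$, so

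$$\ell_j=\mathbb E(W-a)^+\le\mathbb EW^4/a^3\le32\,v^{-1/4}.$$

Finally, $(f_1-f_m)/\varphi(s)\le(f_1-f_{s+1})/\varphi(s)\le e\Lambda$. The second term of Equation (17) is therefore $o(\Lambda)$.

For the linear profile,

$$\Lambda=\max_{m\le s\le R}\frac{\kappa_m(s+1-m)}{s\,(R-(s-1)/2)}.$$

We have $\sqrt m\,(s+1-m)\le2(s+1)^{3/2}/(3\sqrt3)$ and $R-(s-1)/2\ge R/2$. Hence $\Lambda\le(4+o(1))/(3\sqrt{6\pi R})$. The choice $s=R$, $m=\lfloor R/3\rfloor$ matches this bound. The hypothesis holds because $1-f_m/f_1=(m-1)/R$. □

### 5.4 The Impact of Rank Preservation

Suppose that lists could be reordered. Cached items would then be shown first, and the list of user $u$ would contribute $w_u\varphi(|\mathcal P\cap\mathcal W_u|)$. For this objective, the inequality of Proposition 4.1 holds with the Poisson concavity ratio

$$\alpha(f)=\min_{s\in[R]}\frac{\mathbb E\varphi(\mathrm{Poi}(s))}{\varphi(s)}$$

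in place of $\gamma(f)$ [7, Theorem 2]. So ratio $\alpha(f)-\varepsilon$ would be achievable. Note that $\alpha(f)$ is the minimum defining $\beta(f)$, restricted to $m=s$.

For $f=(2/3,1/3)$, we get $\alpha(f)=3/2-2/e$. Proposition 5.4 gives the strictly smaller value $\beta(f)=1-2/(3e)$.

For the linear profile, all $\delta_j$ with $j\in[R]$ equal some $\delta$. By (F3), $\varphi(s)-\mathbb E\varphi(\mathrm{Poi}(s))\le\delta s/2$, while $\varphi(s)\ge\delta s(R+1)/2$. Thus $\alpha(f)\ge1-1/(R+1)$. Unless P = NP, rank preservation raises the unavoidable loss from $O(1/R)$ to $\Theta(1/\sqrt R)$.

The reason is visible in Equation (8). With free ordering, a fluctuation in the number of cached items mostly affects the levels near its mean. With rank preservation, the same shortage in the head can be felt at every level from $m$ to $s$.

## 6 Model Extensions and Future Work

### 6.1 Caches with Provider Quotas

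An operator may divide its cache among content providers. In the *JCRP with quotas*, items have unit size and the catalogue is partitioned into groups. Each group has an integer bound on its number of cached items. The number of groups is part of the input.

**Proposition 6.1.** *For every fixed profile $f$, the JCRP with quotas has a polynomial-time $\gamma(f)$-approximation, and ratio $\gamma(f)+\varepsilon$ is NP-hard for every $\varepsilon>0$. The hardness holds for any common $w$ and $r$ as in Proposition 3.2.*

*Proof.* By monotonicity, we may assume that no quota exceeds its group size and that all quotas are met exactly. Maximize $\widehat H$ under these equalities, and apply Step 2 within each group. The result is integral, and Proposition 4.1 gives the ratio.

For hardness, choose a rational scenario with $\Gamma(s,z)\le(\gamma(f)+\eta)\varphi(s)$. Let $J$ be a common denominator of the $z_j$. Take a Label Cover instance with $h\ge R^2/\eta^2$ and $\zeta=\eta$.

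*Construction.* There is one template for each edge $e$, each $\sigma\in\mathbb Z_h^Q$, and each matrix $\xi\in[J]^{Q\times s}$. Put

$$Z_{aj}=\mathbf 1\{\xi_{aj}\le Jz_j\},\qquad m_a=\sum_{j=1}^sZ_{aj},\qquad T_a=\{\sigma_a+1,\dots,\sigma_a+m_a\}.$$

The head consists of one blank and the items in Equation (7). For $2\le j\le s$, tail item $j$ is the triple $(e,j,\xi_{\cdot j})$, where $\xi_{\cdot j}\in[J]^Q$ is the $j$th column of $\xi$. The remaining tail items are blanks.

For each $v$, the items $(v,\cdot)$ form a group with quota 1. For each $(e,j)$, the items $(e,j,\cdot)$ form a group with quota $(1-z_j)J^Q$. We realize the templates as in Equation (6), and give the private and filler items quota zero.

*Yes case.* Cache each vertex paired with its label. If $a$ is the common projection in edge $e$, cache $(e,j,x)$ exactly when $x_a>Jz_j$. All quotas are met.

Every template of $e$ then has $m_a$ cached head items, and $b_j=1-Z_{aj}$ for $2\le j\le s$. Since $Z_{a1}=1$, for each $j\le s$ we have

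$$m_a+b_2+\dots+b_j=j+\sum_{j<i\le s}Z_{ai}.$$

So every template has value $\varphi(s)$.

*No case.* A placement that meets all quotas defines a labeling. Consider an edge whose projected labels $a_i$, $i\in\mathbb Z_h$, are distinct, and draw $(\sigma,\xi)$ uniformly.

The indicator $B_j$ that tail item $j$ is cached depends only on column $j$ of $\xi$. So the $B_j$ are independent, and the quotas give them means $1-z_j$.

Given $\xi$, the number $N$ of cached head items is a sum of independent $\mathrm{Ber}(m_{a_i}/h)$ variables. By (F2), its conditional law is within total variation distance $R^2/h+|\bar m-\lambda|$ of $\mathrm{Poi}(\lambda)$, where $\bar m=\frac1h\sum_im_{a_i}$. The $m_{a_i}$ are independent with mean $\lambda$, so $\mathbb E|\bar m-\lambda|\le R/\sqrt h$.

Since $B$ is a function of $\xi$, the joint law of $(N,B)$ is within distance $2\eta$ of its law in the scenario $(s,z)$. All but an $\eta$ fraction of the edges are of this kind, so $\mathrm{val}\le\Gamma(s,z)+3\eta$. Taking $\eta$ small completes the proof. □

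### 6.2 Future Work

The main open question is the exact threshold under one capacity constraint when $\gamma(f)<\beta(f)$. The last reduction does not settle it, because without quotas a placement can trade head items for tail items.

Our hard instances also use windows whose size grows as $\varepsilon\to0$, and a number of thematic categories that grows with the instance. Better ratios may be possible when either is bounded.

## 7 Related Work

The model and its NP-completeness are due to [1]. Costantini et al. [2] obtained approximation guarantees for joint caching and recommendation with soft cache hits. Tsigkari and Spyropoulos [3] did so for cache networks in which recommended items are clicked with equal probability. The idea of optimizing the recommendations first comes from these works. Proposition 3.1 carries it out under the window and rank constraints of [1].

Closest to our analysis is the work on concave coverage. Feige [11] proved the $1-1/e$ threshold for maximum coverage. Barman et al. [5] treated multi-coverage, and Dudycz et al. [6] treated a class of approval voting rules. Barman, Fawzi, and Fermé [7] established the Poisson concavity ratio as the threshold for sublinear concave rewards under a cardinality constraint. The head construction and the soundness argument of Proposition 3.2 adapt their partition-system reductions. In all these problems, the reward of an element depends on a single count, whereas Equation (2) involves $R$ nested counts. The tail tables in Proposition 6.1 are in the spirit of the long code [12].

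The design of Algorithm 1 is standard [4], [9], [10]. Rounding a concave relaxation of a sum of matroid rank functions goes back to Calinescu et al. [13]. Husić et al. [14] showed that, for sums of $M^\natural$-concave functions under a matroid constraint, this method achieves the smallest correlation gap of the summands. They also bounded that gap by rank and girth. Our contribution is to identify the worst case for rank-preserving lists and to prove that it is tight, or nearly so, as an NP-hardness threshold.

## 8 Conclusions

We have strengthened the NP-completeness of the JCRP to nearly matching approximation and hardness bounds for every fixed attention profile. Assuming P ≠ NP, these bounds determine the threshold to within $1/32$ in general. They determine it exactly for flat profiles and for profiles with $f_1\ge2f_2$, and up to lower-order terms for long linear profiles. With unit-size items and provider quotas, they determine it exactly for every profile. They also show that displaying recommendations in the user's own order of preference can make the hit ratio strictly harder to approximate.
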